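\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sie}{\mathcal{S}}
\newcommand{\Fd}{\mathscr{F}_d}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\exEnd}{\hfill$\circ$}

\title{\textbf{\Large On homotopies between flows\\ with a common closed attractor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when two vector fields that stabilize the same closed, not necessarily compact, subset $A$ of an $n$-manifold can be deformed into each other. The fields are smooth and complete, $A$ is uniformly asymptotically stable and attracts every point, and stability is uniform along the deformation. For $n\geq 6$, if one such field exists, the deformation classes are in bijection with Siebenmann's infinite simple homotopy group of a Lyapunov level set. For $n=5$, if this level set has no compact component, a purely topological condition suffices for a smooth deformation. It follows that, for $n\neq4$, every such field on $\R^n$ that stabilizes a proper linear subspace of positive dimension deforms to the linear one. For a point in $\R^5$, the same statement would imply the smooth four-dimensional Poincar\'e conjecture. We also construct a contractible submanifold of $\R^8$ with exactly eight deformation classes.
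\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords}}---attractors, continuation, proper h-cobordisms, stability\\
\textbf{\textit{AMS Subject Classification (2020)}}---37B25, 57Q10, 57R80, 93D20}

\section{Introduction}
A basic way to compare two systems with the same attractor is to deform one into the other without losing stability. Much is known when the attractor is a point. Jongeneel recently characterized when a \textit{closed} attractor is a strong deformation retract of its basin, and asked whether the results on homotopies of vector fields also have counterparts for closed attractors \cite[Sec.~5, (iii)]{Jon25}. We take up this problem in the following form.

\medskip\noindent
\textbf{Question:} ``\textit{When can two flows that uniformly stabilize the same closed set be joined by a path of such flows?}''
\medskip

The question descends from Conley's converse question on continuation \cite[p.~83]{Con78}. In control, it constrains every attempt to tune one feedback law into another: no stabilizing interpolation exists if the two closed loops lie in different classes. The target is often non-compact. In partial stabilization, and in synchronization or estimation on Euclidean space, it is a linear subspace. In output zeroing it is typically a submanifold.

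We work on an $n$-manifold $M$ with any compatible metric $d$. A \textit{stabilizer} of a closed set $A$ is a complete smooth vector field for which $A$ is uniformly asymptotically stable, with basin $M$. A homotopy is a smooth path of stabilizers with common stability constants (Section~\ref{sec:stab}). Fix one stabilizer and let $L$ be its manifold of orbits outside $A$, which is a Lyapunov level set. Any stabilizer $F$ determines a cobordism $W(F)$ between $L$ and one of its own level sets. We prove the following.

\begin{enumerate}[(i)]
\item \textit{Classification.} The torsion of $W(F)$ in Siebenmann's group $\Sie(L)$ is a homotopy invariant. For $n\geq6$ it is a complete invariant and takes every value (Theorem~\ref{thm:main}).
\item \textit{Dimension five.} If $n=5$ and $L$ has no compact component, two stabilizers are smoothly homotopic as soon as their cobordisms are \textit{homeomorphic} relative to $L$ (Theorem~\ref{thm:five}). This fails for compact attractors.
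\item \textit{Linear subspaces.} For $n\neq 4$ and $1\leq k<n$, every stabilizer of $\R^k\times\{0\}$ in Euclidean $\R^n$ is homotopic to $\dot x=0$, $\dot y=-y$ (Theorem~\ref{thm:sub}).
\item \textit{An obstruction at infinity.} There is a closed, contractible submanifold of Euclidean $\R^8$, with positive reach, whose stabilizers form exactly eight classes (Example~\ref{ex:eight}).
\end{enumerate}

The main difficulty is specific to non-compact sets. When $A$ is compact, the level sets along a homotopy form a fibre bundle, by Ehresmann's theorem, so their invariants are constant. When $A$ is closed, they only form a submersion, and topology can enter from infinity. This does happen: a single homotopy of stabilizers of a hyperplane in $\R^5$ can pass through uncountably many non-diffeomorphic level sets (Example~\ref{ex:exotic}). For (i) we show that a change of torsion can be pushed out of every compact set in a coherent way, and must therefore vanish. For (ii) we use the freedom to change the level sets.

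The topology of Lyapunov level sets goes back to Wilson \cite{Wil67}; see \cite{LYC22} for the care that non-compact sets require, and \cite{GSW99,KvS25} for its use in linearization. Homotopies of stabilizing fields appear in \cite{Rei91,Kva23,JS24,Jon24,Jon26}. The closest result is due to Kvalheim \cite{Kva25}. He proves that the space of fields on $\R^n$ with a globally asymptotically stable equilibrium is path-connected and simply connected for $n\neq4,5$, and that path-connectedness for $n=5$ would imply the smooth four-dimensional Poincar\'e conjecture. Our Lemma~\ref{lem:slide} adapts his two-sided Alexander trick \cite[Lem.~1]{Kva25}. On the topological side we rely on Siebenmann \cite{Sie70}, Kirby and Siebenmann \cite{KS77}, and Freedman and Quinn \cite{FQ90}. Lemma~\ref{lem:inv} is close in spirit to the work of Chapman and Ferry on proper fibrations \cite{CF77,Cha81}, although we give a direct proof. That non-compactness can absorb exotic four-dimensional behaviour is familiar from \cite{LT84,FT86}.

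Section~\ref{sec:prelim} contains definitions and the results we cite. Section~\ref{sec:level} constructs $W(F)$, Section~\ref{sec:main} proves the main results, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}
Manifolds are Hausdorff and second countable, smooth means $C^\infty$, and $I=[0,1]$.

\subsection{Stability}\label{sec:stab}
Let $M$ be a smooth manifold without boundary, of dimension $n\geq2$, and let $d$ be a metric inducing its topology. Let $A$ be closed, with $\varnothing\neq A\neq M$. We write
\[
\rho:=d(\cdot,A),\qquad N_\varepsilon:=\{\rho<\varepsilon\},\qquad Z:=M\setminus A .
\]
As in \cite{Jon25}, $\Fd$ is the filter generated by the sets $N_\varepsilon$.

\begin{definition}[Stabilizer]
A stabilizer of $A$ is a complete smooth vector field $F$ on $M$ whose flow $\varphi$ satisfies:
\begin{enumerate}
\item[(S1)] for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ with $\varphi^t(N_{\delta(\varepsilon)})\subseteq N_\varepsilon$ for all $t\geq0$;
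\item[(S2)] there is $a>0$, and for each $\varepsilon>0$ a time $T(\varepsilon)$, with $\varphi^t(N_a)\subseteq N_\varepsilon$ for all $t\geq T(\varepsilon)$;
\item[(S3)] $\rho(\varphi^t(x))\to0$ as $t\to+\infty$, for every $x\in M$.
\end{enumerate}
\end{definition}

Conditions (S1) and (S2) are uniform asymptotic stability in the sense of \cite{BS70,Jon25}, and (S3) says that $M$ is the basin. By (S1), $A$ is forward invariant.

\begin{definition}[$\Fd$-homotopy]
An $\Fd$-homotopy is a family $(F_s)_{s\in I}$ of stabilizers, smooth on $M\times I$, for which $\delta$, $a$ and $T$ can be chosen independently of $s$. We then write $F_0\simeq_d F_1$.
\end{definition}

Paths can be made stationary near their ends, so $\simeq_d$ is an equivalence relation.

\begin{remark}[On uniformity]
The definition says that $A\times I$ is uniformly asymptotically stable under $\dot x=F_s(x)$, $\dot s=0$. It imposes no bound on $F_s$ or $\partial_sF_s$ at infinity. For compact $A$, uniformity in $s$ is automatic, since on a compact shell a Lyapunov function of $F_s$ also decreases along all nearby fields. \exEnd
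\end{remark}

\subsection{Infinite simple homotopy theory}
A map is \textbf{\textit{proper}} if preimages of compact sets are compact. A cobordism $(W;V,V')$ is a \textbf{\textit{proper h-cobordism}} on $V$ if the inclusions of $V$ and $V'$ are proper homotopy equivalences. If $V$ has boundary, we require a product structure over $\partial V$, which diffeomorphisms must respect. We call $W$ a \textit{product} if it is diffeomorphic to $V\times I$ rel $V$.

Siebenmann \cite{Sie70} assigns an abelian group $\Sie(Y)$ to each locally finite polyhedron $Y$, functorially in proper homotopy classes of maps. He assigns a \textbf{\textit{torsion}} $\tau(f)\in\Sie(Y)$ to each proper homotopy equivalence $f:Y'\to Y$. Disconnected spaces are treated componentwise, with $\Sie$ the product over the components. Smooth manifolds, possibly with corners, carry their smooth triangulations. We write $\tau(W,V)$ for the torsion of $V\hookrightarrow W$, regarded as an element of $\Sie(V)$. We use the following facts from \cite{Sie70}.

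\begin{enumerate}
\item[(T1)] Torsion is a proper homotopy invariant, vanishes on diffeomorphisms, and satisfies $\tau(gf)=\tau(g)+g_*\tau(f)$.
\item[(T2)] Let $Y=Y_1\cup Y_2$ and $Y'=Y_1'\cup Y_2'$ be unions of closed subpolyhedra, with intersections $Y_0$ and $Y_0'$. If $f$ restricts to proper homotopy equivalences $f_i:Y_i'\to Y_i$ for $i=0,1,2$, then $\tau(f)=\tau(f_1)+\tau(f_2)-\tau(f_0)$ in $\Sie(Y)$.
\item[(T3)] If $V$ is smooth and $\dim V\geq5$, then $\tau(W,V)$ gives a bijection from smooth proper h-cobordisms on $V$, up to diffeomorphism rel $V$, to $\Sie(V)$. The product corresponds to $0$.
\item[(T4)] If $Y$ is the interior of a compact manifold $\bar Y$, there is an exact sequence
\[
\mathrm{Wh}(\partial\bar Y)\to \mathrm{Wh}(\bar Y)\to\Sie(Y)\to\widetilde K_0(\partial\bar Y)\to\widetilde K_0(\bar Y).
\]
Here $\mathrm{Wh}$ and $\widetilde K_0$ are the Whitehead group and the reduced projective class group of the integral group ring of $\pi_1$, summed over components.
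\end{enumerate}
We also use that homeomorphisms have zero torsion \cite{Cha73}.

\subsection{Smoothing theory}
These results are needed only for $n=5$. A smooth structure on $Y\times\Delta$, with $\Delta$ a simplex, is \textbf{\textit{sliced}} if the projection to $\Delta$ is a smooth submersion.

\begin{enumerate}
\item[(K1)] Let $Q$ be a topological manifold of dimension at least five, smoothed near $\partial Q$. Extensions of the smoothing, up to isotopy rel $\partial Q$, are classified by homotopy classes rel $\partial Q$ of lifts of the stable tangent microbundle from $B\mathrm{TOP}$ to $B\mathrm O$ \cite[Essays I, IV]{KS77}.
\item[(K2)] Let $Y$ be a four-manifold without boundary or compact components. The simplicial set of sliced smoothings of the spaces $Y\times\Delta$ is weakly equivalent, via the tangent bundle along the slices, to the space of lifts of the tangent microbundle of $Y$ from $B\mathrm{TOP}(4)$ to $B\mathrm O(4)$ \cite{Las71}, \cite[Essay V]{KS77}.
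\item[(K3)] The map $\mathrm{TOP}(4)/\mathrm O(4)\to\mathrm{TOP}/\mathrm O$ is $4$-connected \cite{Qui82,LT84}, \cite[\S8.7]{FQ90}.
\item[(K4)] If $Y$ has no boundary and $\dim Y\geq5$, then for each sliced smoothing of $Y\times I$ the projection to $I$ is a trivial smooth bundle. Compactness of $Y$ is not required \cite[Essay II, \S1]{KS77}.
\item[(K5)] Let $\bar Y$ be a compact four-manifold such that each component of $\bar Y$ and of $\partial\bar Y$ has trivial or infinite cyclic fundamental group. A proper h-cobordism on $\inte\bar Y$ with zero torsion is homeomorphic to a product. This is the five-dimensional proper s-cobordism theorem for these groups \cite{Fre82,Fre84}, \cite[Ch.~7]{FQ90}.
\end{enumerate}

\section{Wilson's level sets without compactness}\label{sec:level}
We first replace stabilizers by unit-speed flows on $Z$ whose time function records the filter $\Fd$.

\begin{definition}[Normal form]
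A gauge is a smooth function $h:Z\to\R$ such that, for all sequences in $Z$,
\[
h(z_i)\to-\infty\iff\rho(z_i)\to0 .
\]
A normal form is a pair $(G,h)$ of a complete smooth vector field on $Z$ and a gauge, with $Gh=-1$. It represents $F$ if $F|_Z$ is a positive multiple of $G$. A path of normal forms is a smooth family $(G_s,h_s)_{s\in I}$ of normal forms such that $h_{s_i}(z_i)\to-\infty\iff\rho(z_i)\to0$ for all sequences $(z_i,s_i)$.
\end{definition}

Thus $h$ is a gauge exactly when the sets $A\cup\{h\leq c\}$ form a base of $\Fd$. The flow of $G$ identifies $Z$ with $h^{-1}(0)\times\R$. We call the orbits of $G$ \textit{lines}, and $h^{-1}(0)$ the \textbf{\textit{orbit manifold}}.

\begin{lemma}[Rescaling lines]\label{lem:rescale}
Let $\beta_0>\beta_1>\cdots$ be smooth functions on a manifold $Y$, tending pointwise to $-\infty$. There is a diffeomorphism $\Lambda$ of $Y\times\R$ that maps each $\{y\}\times\R$ increasingly to itself and satisfies $\Lambda(y,-j)=(y,\beta_j(y))$.
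\end{lemma}
\begin{proof}
Choose a smooth $w>0$ on $Y\times\R$ with $w=1$ for $r\geq1$ and $w(y,r)<\beta_j(y)-\beta_{j+1}(y)$ for $r\in[-j-1,-j]$. In each such interval, add a multiple of a bump function so that the integral of $w(y,\cdot)$ over it equals $\beta_j(y)-\beta_{j+1}(y)$. Put $\Lambda(y,r)=(y,\beta_0(y)+\int_0^r w(y,r')\,dr')$.
\end{proof}

\begin{lemma}[From stabilizers to normal forms]\label{lem:nf}
Every stabilizer is represented by a normal form, and every $\Fd$-homotopy by a path of normal forms.
\end{lemma}
\begin{proof}
We start with a Massera-type integral. For $j\geq0$ let $g_j:M\to I$ be smooth, equal to $0$ on $\{\rho\leq a2^{-j-1}\}$ and to $1$ on $\{\rho\geq a2^{-j}\}$. By (S1) and (S3), $\rho\circ\varphi^t\to0$ locally uniformly. Hence $u_j:=\int_0^\infty g_j\circ\varphi^t\,dt$ is smooth, and $Fu_j=-g_j$. Choose $\epsilon_j>0$ so that $u:=\sum\epsilon_ju_j$ converges locally with all derivatives. On $Z$ we have $u>0$ and $Fu<0$.

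The orbit of $z\in Z$ lies in $Z$ for a time interval $(-\infty,t_+)$. As $t\to t_+$, the value $u(\varphi^t(z))$ tends to $0$, being the tail of a convergent integral whose integrand vanishes on $A$. By (S2), $\varphi^{-t}(z)\notin N_a$ for $t\geq T(\rho(z))$, so $u\to+\infty$ in backward time. The flow of $uF/|Fu|$ therefore identifies $Z$ with $Y\times\R$, where $Y=u^{-1}(1)$ and the second coordinate is $r=\log u$.

The function $r$ need not be a gauge. To correct it, put $\bar\rho(z):=\sup_{t\geq0}\rho(\varphi^t(z))$. Locally on $Z$ this is a maximum over a compact time interval, so it is continuous. On each line it is positive and nondecreasing in $r$, tends to $0$ as $r\to-\infty$, and is at least $a$ for large $r$. The open set
\[
\{a2^{-j-1}<\bar\rho<a2^{-j}\}
\]
thus meets each line in a nonempty interval. By a partition of unity it contains the graph of a smooth $\beta_j:Y\to\R$, and these functions decrease to $-\infty$. Let $h:=r\circ\Lambda^{-1}$, with $\Lambda$ from Lemma~\ref{lem:rescale}. Then $h(z_i)\to-\infty$ if and only if $\bar\rho(z_i)\to0$, and by (S1) this is equivalent to $\rho(z_i)\to0$. Since $h$ maps each line onto $\R$, the field $G:=F/|Fh|$ is complete.

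For a homotopy, apply this construction to the field $(F_s,0)$ on $M\times I$.
\end{proof}

\begin{lemma}[From normal forms to stabilizers]\label{lem:back}
\leavevmode
\begin{enumerate}[(i)]
\item Every normal form represents a stabilizer, and every path of normal forms represents an $\Fd$-homotopy.
\item If one normal form represents two stabilizers $F$ and $F'$, then $F\simeq_dF'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be a gauge and $X$ any smooth vector field on $Z$. Take a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Each field $\chi(h+j)X$ vanishes near $A$. For sufficiently small $\epsilon_j>0$, the function $\kappa:=\sum_{j\geq0}\epsilon_j\chi(\cdot+j)$ is smooth and nondecreasing, has values in $(0,1]$, and is such that $\kappa(h)X$ extends by zero to a smooth field on $M$.

(i) Take $X=G$. The resulting field satisfies $\dot h=-\kappa(h)$ on $Z$. It is complete because $\kappa\leq1$, and it satisfies (S1)--(S3) because $h$ is a gauge. For a path, choose one $\kappa$ on $M\times I$.

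(ii) Write $F=fG$ and $F'=f'G$ on $Z$. Take $X=(1/f+1/f')^{-1}G$, and let $F''$ be the extension of $\kappa(h)X$. By symmetry it suffices to show that $F_s:=(1-s)F+sF''$ is an $\Fd$-homotopy.

At each point $F_s$ is a multiple of $F$ by a factor in $[0,1]$, and the factor is positive on $Z$. Its trajectories are thus slowed-down trajectories of $F$, without equilibria in $Z$. This gives completeness, (S1) and (S3). Choose $c$ such that $\{h\leq c\}$ lies in the neighbourhoods given by (S2) for both $F$ and $F'$. The time that $F_s$ needs to descend a line from level $c$ to level $c'<c$ is at most
\[
\frac1{\kappa(c')}\left(\int_{c'}^c\frac{dh}{f}+\int_{c'}^c\frac{dh}{f'}\right).
\]
The two integrals are the corresponding times for $F$ and $F'$, which by (S2) are bounded independently of the line. Hence (S2) holds uniformly in $s$.
\end{proof}

From now on we fix a \textbf{\textit{reference}} stabilizer $F_\star$ and one of its normal forms. We use it to write $Z=L\times\R$, with projection $p:Z\to L$, so that this normal form is $(-\partial_r,r)$. A function is a gauge exactly when it tends to $-\infty$ along the same sequences as $r$. In this formulation, normal forms and their paths make sense on $L\times\R$ for any manifold $L$. We allow $L$ to have boundary, with fields tangent to $\partial L\times\R$; this is used only in Lemma~\ref{lem:sliced}.

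Given a normal form $(G,h)$, choose $b_+,c_+,b,c,b_-$, in this order, such that
\begin{equation}\label{eq:levels}
\begin{aligned}
\{h\leq c_+\}&\subseteq\{r<b_+\}, &\qquad \{r\leq b\}&\subseteq\{h<c_+\},\\
\{h\leq c\}&\subseteq\{r<b\}, & \{r\leq b_-\}&\subseteq\{h<c\}.
\end{aligned}
\end{equation}
For a path these numbers can be chosen independently of $s$. Identify $L$ with $L\times\{b\}$ and put
\[
W:=\{r\leq b\}\cap\{h\geq c\},\qquad \Sigma:=\{h=c\},\qquad B:=L\times[b_-,b]\supseteq W .
\]

\begin{lemma}[The cobordism of a stabilizer]\label{lem:cob}
The triple $(W;L,\Sigma)$ is a proper h-cobordism. If $(G,h)$ represents $F$, then $W$ depends, up to diffeomorphism rel $L$, only on $F$.
\end{lemma}
\begin{proof}
Let $\psi$ be the flow of $G$. The map
\begin{equation}\label{eq:R}
R:B\to W,\qquad R(z):=\psi^{\min\{0,\,h(z)-c\}}(z),
\end{equation}
is a retraction. As $h$ is bounded below on $B$, the flow times lie in a compact interval, so $R$ is proper. Hence
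\begin{equation}\label{eq:H}
H_\lambda(y,r):=R\big(y,(1-\lambda)r+\lambda b\big),\qquad\lambda\in I,
\end{equation}
is a proper strong deformation retraction of $W$ onto $L$, with $H_1=p$. The same argument applies to $\Sigma$, using the band $\{c\leq h\leq c_+\}$ and its retraction $(y,r)\mapsto(y,\min\{r,b\})$ onto $W$. That retraction is proper since $r<b_+$ on the band.

Changing $b$ or $c$, subject only to $\{h\leq c\}\subseteq\{r<b\}$, adds or removes collars. If $(G',h')$ also represents $F$, a low level of $h'$ is a cross-section of the same lines, lying below $\Sigma$. The region between these two cross-sections is again a collar.
\end{proof}

We write $W(F)$ for this cobordism and put $\tau(F):=\tau(W(F),L)\in\Sie(L)$. Note that $W(F_\star)$ is a product.

\begin{example}[Linear subspaces]\label{ex:linear}
Our running example is $A=\R^k\times\{0\}\subseteq\R^k\times\R^{n-k}$, with the Euclidean metric and $F_\star(x,y)=(0,-y)$. Here $r=\log\|y\|$ and $L=\R^k\times\mathbb S^{n-k-1}$, the interior of $\bar L=D^k\times\mathbb S^{n-k-1}$. All components of $\bar L$ and $\partial\bar L$ have free abelian fundamental groups, for which $\mathrm{Wh}$ and $\widetilde K_0$ vanish \cite{BHS64}. By (T4), $\Sie(L)=0$. \exEnd
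\end{example}

\section{Homotopy classes for closed attractors}\label{sec:main}

\subsection{Main results}

\begin{lemma}[$\Leftarrow$ Diffeomorphic cobordisms]\label{lem:slide}
In any dimension, if $W(F)$ and $W(F')$ are diffeomorphic rel $L$, then $F\simeq_dF'$.
\end{lemma}
\begin{proof}
First suppose that $W=W(F)$ is a product; we show that $F\simeq_dF_\star$. Let $(G,h)$ represent $F$. Adding a constant to $h$, we may assume $c=b-1$. By uniqueness of collars there is a diffeomorphism $W\cong L\times[c,b]$ under which the downward unit field equals $-\partial_r$ near $L$ and $G$ near $\Sigma$. This gives a normal form $(\widehat G,\widehat h)$ that equals $(-\partial_r,r)$ on $\{r\geq b\}$ and $(G,h)$ on $\{h\leq c\}$, with $\widehat h(W)=[c,b]$. We slide the transition region away in each of the two directions.

Let $\psi$ be the flow of $G$, and for $\sigma\geq0$ consider
\[
\big((\psi^\sigma)^*\widehat G,\ \widehat h\circ\psi^\sigma+\sigma\big).
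\]
This pair equals $(G,h)$ on $\{h\leq c+\sigma\}$, and elsewhere its function exceeds $c+\sigma$. With $\sigma=s/(1-s)$ it therefore extends smoothly to $s=1$ by $(G,h)$. Its function agrees with $h$ whenever one of the two is at most $c$, so this is a path of normal forms.

Next let $m_\sigma(y,r):=(y,r+\sigma)$, and consider $(m_\sigma^*\widehat G,h_\sigma)$ with $h_\sigma:=\widehat h\circ m_\sigma-\sigma$. This pair equals $(-\partial_r,r)$ on $\{r\geq b-\sigma\}$, so it extends smoothly to $\sigma=\infty$. Elsewhere $r$ and $h_\sigma$ are both less than $b-\sigma$. Consequently, for any level $e$, we have $\{h_\sigma\leq e\}=\{r\leq e\}$ once $\sigma\geq b-e$. For $\sigma$ in a bounded interval the functions $h_\sigma$ are uniformly gauges, because $\widehat h$ is a gauge. So this too is a path of normal forms. Lemma~\ref{lem:back} gives $F\simeq_dF_\star$.

In general, use the same $b$ for $F$ and $F'$, and put $W^*:=\{h\leq c_+\}\cap\{r\geq b\}$. The cobordism of $F'$ with respect to the reference $F$ is
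\begin{equation}\label{eq:cancel}
W^*\cup_LW(F')\ \cong\ W^*\cup_LW(F)=\{c\leq h\leq c_+\}.
\end{equation}
This is a product, so the first part applies.
\end{proof}

For the converse direction we need a version of the Eilenberg--Mazur swindle.

\begin{lemma}[Torsion pushed to infinity]\label{lem:swindle}
Let $L=U_0\supseteq U_1\supseteq\cdots$ be codimension-zero submanifolds that are closed as subsets and have empty intersection. Let $\delta_j\in\Sie(U_j)$ be such that inclusion maps $\delta_{j+1}$ to $\delta_j$ for all $j$. Then $\delta_0=0$.
\end{lemma}
\begin{proof}
Choose disjoint closed intervals $J_0<J_0'<J_1<J_1'<\cdots$ in $(0,1)$. For a closed interval $J\subseteq I$ put $U_j[J]:=U_j\times J\times D^4$, and identify $\Sie(U_j[J])$ with $\Sie(U_j)$. Using (T3), build a cobordism $Q$ on $U_0[I]$ as follows. Over $U_j[J_j]$ it is a proper h-cobordism with torsion $\delta_j$, over $U_j[J_j']$ it is one with torsion $-\delta_j$, and elsewhere it is a product. These pieces are disjoint, and a compact set meets only finitely many $U_j$, so $Q$ is a smooth manifold.

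Over $U_j[\operatorname{conv}(J_j\cup J_j')]$ the torsion is zero by (T2). So $Q$ is a product there, relative to the boundary. These regions are again disjoint and locally finite, hence $Q$ is a product.

By hypothesis, the torsion over $U_j[\operatorname{conv}(J_j'\cup J_{j+1})]$ is also zero. Trivializing over these regions instead leaves only the piece over $U_0[J_0]$. Hence $Q$ has torsion $\delta_0$.
\end{proof}

\begin{lemma}[$\Rightarrow$ Invariance of torsion]\label{lem:inv}
Let $(G_s,h_s)$ be a path of normal forms on $L\times\R$, where $L$ may have boundary, and let $W_s$ be the associated cobordisms. Then $\tau(W_0,L)=\tau(W_1,L)$.
\end{lemma}
\begin{proof}
We may assume that $L$ is connected. We lift the difference of the two torsions to a sequence as in Lemma~\ref{lem:swindle}. Fix the levels \eqref{eq:levels} independently of $s$, and let $R_s$ and $H^s_\lambda$ be given by \eqref{eq:R} and \eqref{eq:H}.

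\textit{Step 1: a scale at infinity.} The map $(z,s)\mapsto R_s(z)$ is continuous and proper on $B\times I$. Take a smooth proper $\ell_0:L\to[1,\infty)$, regarded as a function on $B$ via $p$. Choose regular values $0=a_0<a_1<\cdots\to\infty$ of $\ell_0$ and $\ell_0|_{\partial L}$ such that, whenever one of $\ell_0(z)$ and $\ell_0(R_s(z))$ is at most $a_i$, the other is at most $a_{i+1}$. Compose $\ell_0$ with an increasing diffeomorphism sending $a_i$ to $i/2$. The resulting function $\ell$ satisfies
\[
|\ell(H^s_\lambda(w))-\ell(w)|\leq1\qquad\text{for all } w\in W_s \text{ and } s,\lambda\in I .
\]
Put $U_j:=L\cap\{\ell\geq j\}$ for integers $j\geq0$.

\textit{Step 2: identifying compact parts.} Let $\omega:L\times\R\times I\to I$ be smooth, supported in $\{b_-<r<b\}$, and equal to $1$ near $\{(z,s)\mid h_s(z)=c\}$. Let $\theta_{s's}$ be the partially defined evolution, from time $s$ to time $s'$, of the field $\omega\,(\partial_sh_s)\,G_s$. Along its solutions $h_s$ has derivative $(1-\omega)\partial_sh_s$, which vanishes near the level $c$. So $\theta_{s's}$ restricts to a diffeomorphism between open subsets of $W_s$ and $W_{s'}$. It fixes $L$, and $\theta_{s''s'}\theta_{s's}=\theta_{s''s}$ wherever the left side is defined.

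By compactness there are $\eta_0\geq\eta_1\geq\cdots>0$ such that, for $|s-s'|\leq\eta_j$, the map $\theta_{s's}$ is defined on $W_s\cap\{\ell\leq j+20\}$ and changes $\ell$ by less than $1/4$ there.

\textit{Step 3: comparison maps.} Fix $j$, and consider only parameters that are pairwise within $\eta_j$. Let $\chi:\R\to I$ be continuous, $0$ on $(-\infty,10]$ and $1$ on $[11,\infty)$. Put
\[
g_s(w):=H^s_{\chi(\ell(w)-j)}(w),\qquad f_{s's}:=\theta_{s's}\circ g_s:W_s\to W_{s'} .
\]
This is defined since $g_s$ has image in $L\cup\{\ell\leq j+12\}$. Call a map or a homotopy $W_s\to W_{s'}$ \textit{admissible} if, at all times, it equals $\theta_{s's}$ on $\{\ell\leq j+9\}$ and changes $\ell$ by at most $3$. Such maps and homotopies are proper, and $f_{s's}$ is admissible. There are admissible homotopies
\begin{equation}\label{eq:cocycle}
f_{ss}\simeq\mathrm{id},\qquad f_{s''s'}f_{s's}\simeq f_{s''s}.
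\end{equation}
For the first, replace $\chi$ by $\lambda\chi$ in $g_s$, with $\lambda\in I$. For the second, do so in the factor $g_{s'}$ of $\theta_{s''s'}g_{s'}\theta_{s's}g_s$. During this homotopy $\theta_{s''s'}$ is only evaluated on $L\cup\{\ell\leq j+14\}$, where it is defined. The total change in $\ell$ is at most $5/2$.

\textit{Step 4: their torsion near infinity.} A \textit{cut} of $W_s$ is a compact domain $C$, whose frontier is a hypersurface transverse to the faces of $W_s$, with
\[
W_s\cap\{\ell\leq j+1\}\subseteq C\subseteq\{\ell<j+3\}.
\]
Let $E$ and $E'$ be the closures of $W_s\setminus C$ and $W_{s'}\setminus\theta_{s's}(C)$. Then $p(E')\subseteq U_j$. An admissible map sends $E$ into $E'$: on $\{\ell\leq j+9\}$ it equals $\theta_{s's}$, and other points land in $\{\ell>j+6\}$. For the same reason $f_{ss'}(E')\subseteq E$, and admissible self-homotopies preserve $E$ and $E'$. By \eqref{eq:cocycle}, $f_{s's}|_E:E\to E'$ is thus a proper homotopy equivalence. Define
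\[
\Delta_j(s,s'):=p_*\tau(f_{s's}|_E)\in\Sie(U_j).
\]
Any two cuts lie in the interior of a third, and on the region between nested cuts $f_{s's}$ is a diffeomorphism. By (T2), $\Delta_j(s,s')$ does not depend on the cut.

Now take $C=W_s\cap\{\ell\leq e\}$, where $e\in(j+2,j+5/2)$ is a regular value on $W_s$ and its faces. Then $\theta_{s's}(C)$ is a cut of $W_{s'}$. Moreover, $pf_{s''s'}$ and $p$ are properly homotopic as maps $E'\to U_j$: move $s''$ to $s'$ and then use $f_{s's'}\simeq\mathrm{id}$. So (T1) and \eqref{eq:cocycle} give
\[
\Delta_j(s,s'')=\Delta_j(s,s')+\Delta_j(s',s'').
\]
It follows that $\delta_j:=\sum_i\Delta_j(s_i,s_{i+1})\in\Sie(U_j)$ is the same for all partitions $(s_i)$ of $I$ with mesh at most $\eta_j$.

\textit{Step 5: coherence.} Let $|s-s'|\leq\eta_{j+1}$. The set $C$ just chosen is a cut for both $j$ and $j+1$. Replacing $j$ by $j+\lambda$ in $g_s$ gives a homotopy, admissible for $j$, between the two versions of $f_{s's}$. Hence $\Delta_{j+1}(s,s')$ maps to $\Delta_j(s,s')$, and $\delta_{j+1}$ maps to $\delta_j$. Lemma~\ref{lem:swindle} gives $\delta_0=0$.

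Finally, $\Delta_0(s,s')=p_*\tau(f_{s's})$ by (T2). Since $f_{s's}$ is the identity on $L$, this equals $\tau(W_{s'},L)-\tau(W_s,L)$ by (T1). Thus $\delta_0=\tau(W_1,L)-\tau(W_0,L)$.
\end{proof}

\begin{lemma}[Realization]\label{lem:real}
If $n\geq6$, every $\alpha\in\Sie(L)$ equals $\tau(F)$ for some stabilizer $F$.
\end{lemma}
\begin{proof}
By (T3), take $(W;L,\Sigma)$ with torsion $\alpha$. Take a proper h-cobordism $W'$ on $\Sigma$ whose torsion corresponds to $-\alpha$ under $\Sie(\Sigma)\cong\Sie(W)\cong\Sie(L)$. Then $W\cup_\Sigma W'$ is a product. Identify it with $L\times[-1,0]$, so that $L=L\times\{0\}$.

For $j\in\mathbb Z$ let $\Sigma_j$ be the translate of $\Sigma$ by $-j$. The region between $\Sigma_0$ and $\Sigma_1$ is $W'$ followed by a translate of $W$. Under the isomorphism $p_*:\Sie(\Sigma)\to\Sie(L)$ its torsion is $-\alpha+\alpha=0$, so it is a product. Choose a product structure that agrees near the ends with a bicollar of $\Sigma_0$ and its translate, and extend it by translation. We obtain a complete field $G$ and a function $h$ with $Gh=-1$ and $h=-j$ on $\Sigma_j$. As $|h-r|\leq2$, this is a normal form. Its cobordism is $W$, and Lemma~\ref{lem:back} provides $F$.
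\end{proof}

\begin{theorem}[Classification]\label{thm:main}
Let $A$ be a closed subset of the $n$-manifold $(M,d)$, and suppose that $A$ has a stabilizer $F_\star$, with orbit manifold $L$. Then $F\simeq_dF'$ implies $\tau(F)=\tau(F')$. If $n\geq6$, then
\[
\tau:\{\text{stabilizers of }A\}/\!\simeq_d\ \longrightarrow\ \Sie(L)
\]
is a bijection, and $\Fd$-homotopic stabilizers have diffeomorphic orbit manifolds.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:nf} and~\ref{lem:inv} give invariance. Let $n\geq6$. By (T3), equal torsion implies that the cobordisms are diffeomorphic rel $L$. In particular their other ends, the orbit manifolds, are diffeomorphic. Injectivity now follows from Lemma~\ref{lem:slide}, and surjectivity is Lemma~\ref{lem:real}.
\end{proof}

\subsection{Dimension five}
For $n=5$ the smooth s-cobordism theorem fails. In its place we use a \textbf{\textit{slicing}} of a cobordism $W$ on $L$. This is a smooth submersion $\pi:W\to I$ that becomes the projection under some homeomorphism $W\cong L\times I$ rel $L$. Its fibres need not be diffeomorphic. The next lemma is a form of the known principle that concordance implies sliced concordance for open four-manifolds, \textit{cf}.\ \cite{LT84}, \cite[\S8.7]{FQ90}.

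\begin{lemma}[Existence of slicings]\label{lem:exslice}
Let $L$ be a smooth four-manifold without boundary or compact components. Every smooth cobordism $W$ on $L$ that is homeomorphic to $L\times I$ rel $L$ has a slicing.
\end{lemma}
\begin{proof}
Regard $W$ as a smoothing of $L\times I$. By uniqueness of topological collars we may assume that it is a product near both ends. Its stable lift to $B\mathrm O$ is a path of lifts over $L$, whose endpoints come from the lifts to $B\mathrm O(4)$ given by the two boundary smoothings. The manifold $L$ has the homotopy type of a complex of dimension at most three. By (K3), the path is therefore homotopic, rel endpoints, to the stabilization of a path of lifts to $B\mathrm O(4)$.

By (K2), the latter path is realized, up to homotopy rel endpoints, by a sliced smoothing of $L\times I$ that agrees with $W$ near the ends. By (K1), this smoothing is isotopic to $W$ rel boundary. Transporting the projection along the isotopy gives $\pi$.
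\end{proof}

\begin{lemma}[A slicing gives a homotopy]\label{lem:sliced}
Let $n=5$, and let $\pi$ be a slicing of a smooth cobordism $W$ on the orbit manifold $L$ of $F_\star$. There is a path of normal forms $(G_s,h_s)$ such that:
\begin{enumerate}[(i)]
\item $(G_0,h_0)$ represents $F_\star$, and the orbit manifold of $G_s$ is $\pi^{-1}(s)$;
\item the cobordism $W_1$ of $(G_1,h_1)$ is diffeomorphic to $W$ rel $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $Y:=L\times I$. The fibres of $W\times\mathbb S^1\to I$ have dimension five. By (K4) there is a diffeomorphism $Y\times\mathbb S^1\to W\times\mathbb S^1$ over $I$, which we may take to be the identity over $s=0$. Lift it to a diffeomorphism
\[
\Psi:Y\times\R\to W\times\R
\]
that is the identity over $s=0$ and commutes with unit translation. Denote the real coordinates by $r$ on the source and $v$ on the target.

The function $v\circ\Psi-r$ need not be bounded, so $\Psi$ need not respect the filter. We repair this by rescaling on both sides. By periodicity, for compact $C\subseteq Y$ the set $\Psi(C\times\R)$ lies over a compact subset of $W$, and $v\circ\Psi-r$ is bounded on $C\times\R$. Hence, for each continuous $\gamma:W\to\R$, every sufficiently negative smooth $\beta:Y\to\R$ satisfies $\Psi\{r\leq\beta\}\subseteq\{v<\gamma\}$. The same holds for $\Psi^{-1}$. Alternating, choose smooth $\beta_j\leq-j$ on $Y$ and $\gamma_j\leq-j$ on $W$, for $j\geq0$, with
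\[
\{v\leq\gamma_j\}\subseteq\Psi\{r<\beta_j\},\qquad\Psi\{r\leq\beta_{j+1}\}\subseteq\{v<\gamma_j\}.
\]
Both sequences are strictly decreasing. Let $\Lambda$ and $\Lambda'$ be given by Lemma~\ref{lem:rescale} for $(\beta_j)$ and $(\gamma_j)$, and put
\[
\Theta:=(\Lambda')^{-1}\Psi\Lambda,\qquad h:=v\circ\Theta,\qquad G:=\Theta^*(-\partial_v).
\]
Then $\{h\leq-j\}\subseteq\{r<-j\}$ and $\{r\leq-j-1\}\subseteq\{h<-j\}$. The field $G$ is complete and tangent to the slices $L\times\{s\}\times\R$, which $\Theta$ maps onto $\pi^{-1}(s)\times\R$. Restricting $(G,h)$ to these slices gives a path of normal forms with the stated orbit manifolds. Over $s=0$ the map $\Theta$ sends each vertical line increasingly to itself, so $(G_0,h_0)$ represents $F_\star$.

(ii) Regard $(G,h)$ as a single normal form on $Y\times\R$. Let $\mathcal W=\bigcup_sW_s\times\{s\}$ be its cobordism, which has dimension six. The path $\lambda\mapsto(G_{\lambda s},h_{\lambda s})_{s\in I}$ joins this normal form to one with cobordism $W_0\times I$. Since $W_0$ is the region between two graphs over $L$, it is a product. Lemma~\ref{lem:inv}, applied to $Y$, gives $\tau(\mathcal W,Y)=0$.

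The map $\Theta$ identifies the lower boundary $\mathcal L:=\{h=c\}$ with $W$. On the end $\Sigma_0\subseteq\mathcal L$ this identification is $p:\Sigma_0\to L$. As $W$ is homeomorphic to a product, $\Sigma_0\hookrightarrow\mathcal L$ has zero torsion. The inclusion $\Sigma_0\hookrightarrow\mathcal W$ is properly homotopic, through $W_0$, to $\Sigma_0\cong L\times\{0\}\subseteq Y\subseteq\mathcal W$, so it has zero torsion too. By (T1), $\tau(\mathcal W,\mathcal L)=0$.

After adjusting corners, view $\mathcal W$ as a cobordism, trivial over the boundary, from $\mathcal L$ to $W_0\cup Y\cup W_1$. It is a proper h-cobordism, since both $\mathcal W$ and $W_0\cup Y\cup W_1$ properly deformation retract onto $Y$. By (T3) there is a diffeomorphism $\mathcal L\cong W_0\cup Y\cup W_1$ that is the identity on $\Sigma_0$. The part $W_0\cup Y$ is a collar attached to $W_1$ along $L$, and it identifies $\Sigma_0$ with $L$ by $p$. Hence $W\cong W_1$ rel $L$.
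\end{proof}

\begin{theorem}[Dimension five]\label{thm:five}
Let $n=5$, and suppose that $A$ has a stabilizer $F_\star$ whose orbit manifold $L$ has no compact component. If $F$ and $F'$ are stabilizers such that $W(F)$ and $W(F')$ are homeomorphic rel $L$, then $F\simeq_dF'$.
\end{theorem}
\begin{proof}
Take $F$ as the new reference. Its orbit manifold is properly homotopy equivalent to $L$, so it has no compact component. By \eqref{eq:cancel}, read with homeomorphisms, the new cobordism $W(F')$ is homeomorphic to a product. It has a slicing by Lemma~\ref{lem:exslice}. Lemmas~\ref{lem:sliced} and~\ref{lem:back} then give a stabilizer $F_1\simeq_dF$ whose cobordism is diffeomorphic to $W(F')$ relative to the reference end. By Lemma~\ref{lem:slide}, $F_1\simeq_dF'$.
\end{proof}

\subsection{Attractors in Euclidean space}

\begin{theorem}[Linear subspaces]\label{thm:sub}
Let $n\neq4$ and $1\leq k<n$. Every stabilizer of $\R^k\times\{0\}$ in $\R^n$, with the Euclidean metric, is $\Fd$-homotopic to the field $\dot x=0$, $\dot y=-y$.
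\end{theorem}
\begin{proof}
By Example~\ref{ex:linear}, $\Sie(L)=0$. For $n\geq6$, apply Theorem~\ref{thm:main}. For $n=5$, the components of $D^k\times\mathbb S^{4-k}$ and of its boundary have trivial or infinite cyclic fundamental group. So $W(F)$ is homeomorphic to a product by (K5). Since $k\geq1$, Theorem~\ref{thm:five} applies.

For $n\leq3$ the cobordism is a smooth product, and Lemma~\ref{lem:slide} applies. Indeed, for $n=2$ each component is a simply connected surface bounded by two lines, hence a strip. For $n=3$, a non-compact three-manifold that has, as a manifold with boundary, the proper homotopy type of $L\times I$ is homeomorphic to it, by Brown and Tucker \cite{BT74} and the three-dimensional Poincar\'e theorem. Smoothings of three-manifolds are unique.
\end{proof}

In dimension five the fields in Theorem~\ref{thm:sub} are far from being smoothly equivalent.

\begin{example}[Example~\ref{ex:linear} continued: exotic level sets]\label{ex:exotic}
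Let $A$ be a hyperplane in $\R^5$, so that $L=\R^4\sqcup\R^4$. By Taubes \cite{Tau87}, there are a smooth manifold $\mathcal R$ and a homeomorphism $\phi:\R^4\to\mathcal R$ such that the open sets $\mathcal R_\lambda:=\phi(\{\|x\|<\lambda\})$, for all $\lambda\geq\lambda_0$, are pairwise distinct as oriented smooth manifolds. By Quinn \cite{Qui82}, we can change $\phi$ on a compact set to make it a diffeomorphism near $0$, increasing $\lambda_0$ if necessary. Then $\mathcal R_\epsilon$ is the standard $\R^4$ for small $\epsilon$.

The open subset $\{(x,\lambda)\mid x\in\mathcal R_\lambda\}$ of $\mathcal R\times[\epsilon,\lambda_0+1]$ is sliced by $\lambda$. Apply Lemmas~\ref{lem:sliced} and~\ref{lem:back} to two copies of it. The result is an $\Fd$-homotopy that starts at the linear field and passes through uncountably many non-diffeomorphic orbit manifolds. When the orbit manifold is exotic, no diffeomorphism of $\R^5\setminus A$ carries the orbits to those of the linear field. So smooth linearization away from the attractor, as in \cite{GSW99,KvS25}, fails for a hyperplane in $\R^5$. The last assertion of Theorem~\ref{thm:main} also fails for $n=5$. \exEnd
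\end{example}

For curved attractors the obstruction of Theorem~\ref{thm:main} occurs even in Euclidean space.

\begin{example}[A submanifold of $\R^8$ with eight classes]\label{ex:eight}
Let $P$ be the Poincar\'e homology sphere, with fundamental group $\Gamma=\mathrm{SL}(2,5)$. The boundary of $(P\setminus\inte D^3)\times D^2$ is a homology four-sphere with fundamental group $\Gamma$. By Kervaire \cite{Ker69} it bounds a compact contractible smooth five-manifold $K$. By the h-cobordism theorem, $K\times D^3$ with rounded corners is diffeomorphic to $D^8$. We may arrange that $K=K\times\{0\}\subseteq D^8$ is radial near the boundary. Then
\[
A:=K\cup\{\lambda x\mid x\in\partial K,\ \lambda\geq1\}
\]
is a smooth submanifold of $\R^8$, closed as a subset and diffeomorphic to $\inte K$.

We construct a stabilizer for the Euclidean metric. Let $\mu>0$ be a smooth function on $A$ that equals $\|x\|$ outside a compact set. By compactness and scale invariance, for small $\epsilon$ the set
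\[
\mathcal T:=\{x+\xi\mid x\in A,\ \xi\perp T_xA,\ \|\xi\|\leq\epsilon\mu(x)\}
\]
is a closed tubular neighbourhood, conical outside a ball. It contains some $N_a$, on which $\rho=\|\xi\|$. In particular, $A$ has positive reach. For a large ball $D$, uniqueness of tubular neighbourhoods of the compact manifold $A\cap D$ gives
\[
\R^8\setminus\inte\mathcal T\ \cong\ \inte D\setminus\inte\mathcal T\ \cong\ \inte K\times\{y\in\R^3\mid\tfrac12\leq\|y\|<1\}.
\]
This is an open collar on $\partial\mathcal T$. The tubular coordinates therefore extend to a diffeomorphism from the whole normal bundle onto $\R^8$. In these coordinates $\dot x=0$, $\dot\xi=-\xi$ is a stabilizer, with $L\cong\inte K\times\mathbb S^2$.

The manifold $K\times\mathbb S^2$ is simply connected, and its boundary has fundamental group $\Gamma$. By (T4) and Swan's computation \cite{Swa83} (see also \cite[\S2.4]{GJM18}),
\[
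\Sie(L)\cong\widetilde K_0(\mathbb Z\Gamma)\cong(\mathbb Z/2)^3 .
\]
By Theorem~\ref{thm:main} there are exactly eight classes. Here $A$ and its basin are contractible and all orbit manifolds are simply connected, so the obstruction comes entirely from the fundamental group at infinity. \exEnd
\end{example}

\subsection{Relation to results for compact attractors}
If $A$ is compact, then so is $L$, and $\Sie(L)$ is the ordinary Whitehead group. Lemma~\ref{lem:inv} is then immediate from Ehresmann's theorem. For a point in $\R^n$, $n\geq6$, Theorem~\ref{thm:main} agrees with the path-connectedness proved in \cite{Kva25}. A compact boundaryless submanifold that is globally asymptotically stable in $\R^8$ is contractible, hence a point. So Example~\ref{ex:eight} has no compact counterpart.

In dimension five the comparison is reversed. Donaldson \cite{Don87} found h-cobordant, simply connected, compact four-manifolds $V$ and $V'$ that are not diffeomorphic. An h-cobordism between them is homeomorphic to a product \cite{Fre82} and has a two-sided inverse \cite{Sta65}. Invertibility is all that the construction in Lemma~\ref{lem:real} needs. Applied on both sides of $V\times\{0\}\subseteq V\times\R$, it gives a stabilizer with a topologically trivial cobordism and orbit manifold $V'\sqcup V'$. By Ehresmann's theorem this stabilizer is not homotopic to the linear contraction. Thus the non-compactness assumption in Theorem~\ref{thm:five} cannot be dropped.

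\section{Discussion, conclusion and future work}\label{sec:concl}
For complete smooth vector fields, Theorem~\ref{thm:main} answers our question for every closed attractor in dimension at least six. Theorem~\ref{thm:sub} answers it for linear subspaces of positive dimension in every dimension except four. For a control system whose closed loops are stabilizers, two feedback laws with different torsion cannot be joined by a smooth, uniformly stabilizing family. For a fully actuated system with $n\geq6$, in which every smooth vector field is a closed loop, there is no other obstruction.

The following cases are not covered by our results.
\begin{enumerate}[(i)]
\item Does Theorem~\ref{thm:sub} hold in $\R^4$? By Lemma~\ref{lem:slide}, it would suffice to show that the four-dimensional cobordisms $W(F)$ are smooth products.
\item What happens for fields that are only forward complete, or for continuous semiflows? The retraction \eqref{eq:R} uses backward time, so we do not know that $W(F)$ is a proper h-cobordism there.
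\item Is the condition in Theorem~\ref{thm:five} also necessary, for arbitrary fundamental groups? Lemma~\ref{lem:inv} only shows that the torsions agree.
\item Which classes in $\Sie(L)$ can a given underactuated system realize by feedback?
\end{enumerate}

\end{document}
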